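# Planning in Stochastic MDPs at the Exponential Rate of Deterministic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator calls are needed to evaluate one state of a Markov decision process with $K$ actions, horizon $H$, and an arbitrary state space. Deterministic transitions already force $\Omega(K^H)$ calls. Existing guarantees for general stochastic transitions require many successors per action and lose at least a further exponential factor. We show that this loss is avoidable. For every $\eta>0$ there is a constant $p$ such that $K^{(1+\eta)H}(2H/\epsilon)^p$ calls suffice for accuracy $\epsilon$. The minimax complexity at any fixed small accuracy is therefore $K^{H+o(H)}$ for every $K\ge2$. This closes, to first order in the exponent, the gap left by Kearns, Mansour and Ng. For discounted problems, it follows that the optimal exponent of $1/\epsilon$ is $(1+o(1))\log K/\log(1/\gamma)$ as $\gamma\to1$. The proof uses recursively reweighted rollouts to turn any planner whose cost grows like $\lambda^H$, with $\lambda>K$, into a planner with a smaller base.

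## 1 Introduction

Planning with a simulator is a basic problem in reinforcement learning. An agent at some state simulates possible futures in order to estimate the optimal value and choose an action. State spaces in control, games and operations are often too large to enumerate, so one asks for guarantees that do not depend on the number of states. Kearns, Mansour and Ng [12] gave the first such guarantee with the sparse sampling algorithm. They also proved an exponential lower bound, and left the gap between the two bounds open.

Their lower bound uses no randomness in the transitions: it hides a reward at the end of one action sequence. Their upper bound is much larger because each action is simulated many times, and these repetitions multiply along the horizon. Later work reduced the number of repetitions, but did not decide whether random transitions raise the exponential growth rate of planning. We prove that they do not.

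**Example (Admission control).** A server accepts or rejects one job in each of $H$ periods. Demand is produced by a simulator and may depend on the whole past. Against a known demand sequence, exhaustive search compares $2^H$ plans. With random demand, searching a tree that has one sampled successor per action also costs about $2^H$. That search can badly overestimate the value, since it selects the actions whose samples were lucky. Averaging ten successors per action reduces the bias and raises the cost to $20^H$. Our result gives accuracy $\epsilon$ at cost $2.01^H\,\mathrm{poly}(H/\epsilon)$.

### 1.1 Model

States lie in disjoint standard Borel spaces $\mathcal S_H,\dots,\mathcal S_0$, and a state in $\mathcal S_h$ has *height* $h$. There are $K\ge2$ actions. For $s\in\mathcal S_h$ with $h\ge1$, a *call* at $(s,a)$ returns a reward $R\in[-1,1]$ and a successor $S'\in\mathcal S_{h-1}$, independently of other calls. Write $r(s,a)=\mathbb E R$ and $P_af(s)=\mathbb Ef(S')$. The optimal value is zero on $\mathcal S_0$ and otherwise satisfies
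$$V(s)=\max_a\{r(s,a)+P_aV(s)\}.$$

A planner receives a state $s\in\mathcal S_H$ and may make calls at any state it has seen. It has *accuracy* $\epsilon$ if its output satisfies $\mathbb E|\widehat V-V(s)|\le\epsilon$ on every instance. Let $N(K,H,\epsilon)$ be the infimum, over such planners, of the worst-case expected number of calls. Guarantees with high probability follow by taking medians.

**Prior work.** Sparse sampling and the accompanying lower bound [12] give
$$\Omega(K^H)\le N(K,H,\epsilon)\le (KH/\epsilon)^{O(H)}.$$
With a discount factor $\gamma$, the lower bound becomes $(1/\epsilon)^{\log K/\log(1/\gamma)}$, up to a factor independent of $\epsilon$. Beck, Jentzen, Kleinberg and Kruse [2] proved an upper bound polynomial in $1/\epsilon$. Their scheme multiplies the number of samples by at least $4K^2(1-\gamma)^{-2}$ per Bellman iteration. The ratio of its exponent to that of the lower bound therefore diverges as $\gamma\to1$.

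**This work.** We determine the base of the exponential, with no assumption on the transitions, the number of successors, or the action gaps.

### 1.2 Summary of our contributions and results

**Upper bound.** Theorem 2 states that for every $\eta>0$ there is a $p=p(\eta)$ such that
$$N(K,H,\epsilon)\le K^{(1+\eta)H}(2H/\epsilon)^p$$
for all $K$, $H$ and $\epsilon\le1$. Together with the classical lower bound, this gives $N(K,H,\epsilon)^{1/H}\to K$ whenever $\epsilon\le1/8$ and $\log(1/\epsilon)=o(H)$. Corollaries 1 and 2 give the consequences for acting near-optimally and for discounted problems.

**Algorithm.** The basic routine improves a policy by conditioning its next action on the success of a rollout. It is applied recursively, and each new application starts $\ell$ steps closer to the root. The routine only detects very large differences in value. We combine it with an accurate planner of cost about $\lambda^H$, and obtain an accurate planner with a smaller $\lambda$.

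*Proof ideas.* Reweighting can spend at most $\log K$ units of relative entropy per step of the horizon. Each application is allowed $\ell$ steps' worth of this amount, and so needs about $K^\ell$ rollouts. For large $\ell$, the recursion therefore grows at a rate close to $K$ per step. Its guarantee holds only on average over the starting heights. We use the accurate planner to carry this averaged guarantee back to the root. The combination shrinks an interval of uncertainty by a constant factor, using exponentially fewer precise evaluations than the accurate planner alone. A multilevel recursion converts that saving into a smaller base.

### 1.3 Related work

**Planning with a simulator.** When every transition has at most $M$ successors, Szörényi et al. [17] and Grill et al. [9] obtain discounted exponents governed by $\log(KM)/\log(1/\gamma)$. Bubeck and Munos [4] remove $M$, but compete only with fixed action sequences. Polynomial bounds are also known for entropy-regularized values [10, 15]. Exponential dependence on the horizon can be avoided for optimal stopping at fixed accuracy [5], or under additional assumptions on transition densities [13]. We consider the unregularized optimum over all policies.

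**Multilevel Monte Carlo.** Our outer recursion follows the multilevel principle of Heinrich [11] and Giles [7], applied to Bellman equations in [2]. It also uses potential-based reward shaping [16].

**Reweighting by success.** The policy update is the expectation-maximization rule of Dayan and Hinton [6]. Its recursive implementation corresponds to the recursive biased-continuation attack of Berman, Haitner and Tentes [3]. Encoding costs as exponential success probabilities is standard in control as inference [14], and our telescoping argument resembles the analysis of natural policy gradient [1]. Our additions are the staggered schedule and its use to lower the base of another planner.

**Public-coin proofs.** Goldreich and Håstad [8] simulate a public-coin proof with $b$ prover bits in time $2^{O(b\log b)}$, up to polynomial factors. Such a proof is a two-action MDP of horizon $b+1$. Theorem 2 shows that $2^{b+o(b)}$ runs of the verifier suffice.

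**Paper organization.** Section 2 introduces the rollout routine in a setting where the only goal is survival. Section 3 treats general rewards and states the main results. All proofs are in the appendices, and they use no external results beyond elementary probability.

## 2 Survival Setting

We first replace rewards by a risk of death. A walk takes one step at each height $m,m-1,\dots,0$ and then reaches an end state $\partial$. States of height zero have a single action. The step at $(s,a)$ is survived with probability $\sigma(s,a)$, where $\inf\sigma>0$, and we can flip independent coins with this bias.

Fix $\beta\in(0,1)$ and *checkpoints* $1\le h_1<\dots<h_J=m$, spaced $\ell$ apart.

> **Algorithm 1: $\mathrm{Rollout}(j,s)$**
>
> While $s\ne\partial$:
> 1. If $j=1$ or the height of $s$ exceeds $h_{j-1}$, choose $a$ uniformly. Otherwise, repeat $\mathrm{Rollout}(j-1,s)$ until it succeeds, and let $a$ be the first action of the successful rollout.
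> 2. Flip the survival coin at $(s,a)$. On death, stop, and report success with probability $\beta$ and failure otherwise.
> 3. Replace $s$ by a fresh successor of $(s,a)$.
>
> On reaching $\partial$, report success.

Let $G_j(s)\in[\beta,1]$ be the success probability of $\mathrm{Rollout}(j,s)$. The floor $\beta$ limits the effort spent at hopeless states. We first bound the work done at each height.

**Lemma 1 (Cost).** *Let $\mu=(e(\ell+1)/\beta)^{1/\ell}$, and let $s$ have height $h_j$. For $t\le h_j$, the expected number of steps that $\mathrm{Rollout}(j,s)$ takes at height $t$, including those in recursive calls, is at most $2\mu^{h_j-t}$.*

The next lemma compares the rollouts with any policy, on average over the checkpoints.

**Lemma 2 (Performance).** *Let $(S_h,A_h)_{h=m,\dots,0}$ be the trajectory of any deterministic Markov policy, run without deaths from a state of height $m$. Then*
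$$\frac1J\sum_{j=1}^J\mathbb E\log G_j(S_{h_j})\ \ge\ \frac1J\sum_{j=1}^J\mathbb E\sum_{h=0}^{h_j}\log\sigma(S_h,A_h)-\frac{m\log K}{J}.$$

Suppose the checkpoints cover nearly all of the horizon. The last term is then about $\ell\log K$, so Lemma 2 is informative once $\beta$ is somewhat below $K^{-\ell}$. For that choice and large $\ell$, the rate $\mu$ in Lemma 1 is close to $K$. The cost is thus what we want, but the guarantee loses a factor of about $K^\ell$ and concerns a random checkpoint. The next section addresses both defects.

## 3 General Setting

### 3.1 Finite horizon

**Lower bound.** We record the bound of [12] in our notation.

**Theorem 1.** *For $\epsilon\le1/8$, we have $N(K,H,\epsilon)\ge K^H/2$.*

**A planner that improves another planner.** Fix $K$. Call $\lambda\ge1$ *attainable* if there is a $p$ such that, for all $H\ge1$ and $\epsilon\in(0,1]$, some planner of accuracy $\epsilon$ makes at most $\lambda^H(2H/\epsilon)^p$ calls in expectation. We refer to this family as a *$\lambda$-planner*.

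An *$(m,B)$-block* is an MDP of horizon $m$ with rewards in $[-B,B]$, together with two terminal payoffs satisfying
$$0\le u-v\le1.$$
Each payoff is given by a sampler that returns an unbiased value in $[-B,B]$. Let $V^u$ and $V^v$ be the optimal values under the two payoffs. In our application, $u$ is a cheap approximation and $v$ is an expensive, precise one.

The estimate $V^u-1/2$ is within $1/2$ of $V^v$ and does not use $v$. A *$\kappa$-refiner* is a procedure that does slightly better. On every $(m,B)$-block and every start state $s\in\mathcal S_m$, it returns $Y$ with
$$\mathbb E|Y-V^v(s)|\le(1-\kappa)/2 .$$
It has *cost $(N,N')$*, where $N\ge1$, if in expectation it makes at most $N$ calls to the simulator and the samplers together, and at most $N'$ calls to the sampler of $v$.

Our refiner turns the gaps of the cheap problem into risks of death. Define
$$\Delta(x,a)=\begin{cases}V^u(x)-r(x,a)-P_aV^u(x)&\text{if $x$ has positive height},\\ u(x)-v(x)&\text{if $x$ has height zero.}\end{cases}\tag{1}$$
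These numbers are nonnegative. The parameters and accuracies below are specified in Appendix C.1.

> **Algorithm 2: $\mathrm{Refine}(s)$, given a $\lambda$-planner**
>
> 1. To flip the survival coin at $(x,a)$, compute an estimate $\widehat\Delta\ge0$ of $\Delta(x,a)$, and survive with probability $\exp(-\widehat\Delta/\beta)$.
> 2. At a state $x$ of height $h_j$, use the $\lambda$-planner and Algorithm 1 to estimate
> $$Z_j(x)=V^u(x)+\beta\Big(\log G_j(x)+\frac{m\log K}{J}\Big).$$
> 3. Use the $\lambda$-planner to estimate
> $$\widetilde V=\max_\pi\ \frac1J\sum_{j=1}^J\mathbb E^\pi_s\Big[\sum_{h>h_j}r(S_h,A_h)+Z_j(S_{h_j})\Big].$$
> 4. Return this estimate minus $(1-\beta)/2$.

The expensive payoff is only reached by rollouts, which grow at rate $\mu<\lambda$. We leave a fixed fraction of the heights below the lowest checkpoint, and this yields an exponential saving.

**Lemma 3 (From a planner to a refiner).** *For every $\lambda_0>K$ there are $\kappa\in(0,1/2]$ and $\omega\in(1/\lambda_0,1)$ with the following property. Let $\lambda\ge\lambda_0$ be attainable, let $n\ge1$ be an integer, and let $B\ge1$. Then there is a constant $c$ such that, for infinitely many $m$, some $\kappa$-refiner for $(m,B)$-blocks has cost*
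$$N=m^c\lambda^{m+m/n},\qquad N'=\omega^mN .$$

**Lemma 4 (From a refiner to a planner).** *For every $\kappa\in(0,1/2]$ there is an integer $b\ge1$, and for every integer $d\ge1$ there are $B=B(\kappa,d)$ and $C=C(\kappa,d)$, with the following property. Suppose a $\kappa$-refiner for $(m,B)$-blocks has cost $(N,N')$. If $A\ge26$ and $D\ge1$ satisfy*
$$Cm^4\Big(\frac N{A^d}+\frac N{AD}+\frac{N'A^b}{D}\Big)\le1,\tag{2}$$
*then $D^{1/m}$ is attainable.*

In (2), $A$ is the price of one more level of accuracy and $D$ is the price of $m$ more steps. The cheap payoff is one level coarser than the target, and the expensive one is $b$ levels finer. When $N'$ is exponentially smaller than $N$, we can take $D$ exponentially smaller than $N$ as well. The constants $\kappa$, $\omega$ and $b$ depend only on $K$ and $\lambda_0$. Alternating the two lemmas therefore lowers the base by a fixed factor until it falls below $\lambda_0$.

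**Theorem 2.** *For every $\eta>0$ there is a $p=p(\eta)$ such that, for all $K\ge2$, $H\ge1$ and $\epsilon\in(0,1]$,*
$$N(K,H,\epsilon)\le K^{(1+\eta)H}(2H/\epsilon)^p .$$
*In particular, if $\epsilon_H\le1/8$ and $\log(1/\epsilon_H)=o(H)$, then $N(K,H,\epsilon_H)=K^{H+o(H)}$, uniformly in $K$.*

### 3.2 Policies and discounting

**Corollary 1.** *For every $\eta>0$ there is a $p'$ such that a randomized policy with value at least $V-\epsilon$ can be executed with $K^{(1+\eta)H}(2H/\epsilon)^{p'}$ expected calls per decision, for every $\epsilon\in(0,1]$.*

For infinite-horizon problems with discount $\gamma\in(0,1)$ and rewards in $[0,1]$, define $N_\gamma(K,\epsilon)$ in the same way as $N(K,H,\epsilon)$. Let
$$q(K,\gamma)=\limsup_{\epsilon\to0}\frac{\log N_\gamma(K,\epsilon)}{\log(1/\epsilon)} .$$

**Corollary 2.** *For every $\eta>0$, $K\ge2$ and $\gamma\in(0,1)$,*
$$\frac{\log K}{\log(1/\gamma)}\le q(K,\gamma)\le(1+\eta)\frac{\log K}{\log(1/\gamma)}+p(\eta).$$

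The exponent in the lower bound of [12] is thus asymptotically exact whenever it tends to infinity. For example, $(1-\gamma)\,q(2,\gamma)\to\log2$ as $\gamma\to1$.

## 4 Conclusion

We have shown that planning under arbitrary stochastic transitions has the same exponential growth rate as enumerating action sequences. The proof combines a weak rollout method with an accurate planner, and repeatedly lowers the base of the latter.

**Future directions.** The exponent $p(\eta)$ given by our proof is very large, so the planner is not practical. We do not determine the $o(H)$ term, or the exact value of $q(K,\gamma)$ at a fixed discount. It is also natural to ask whether base $K$ suffices for turn-based stochastic games. Lemma 2 compares with one fixed trajectory law, and does not directly handle an opponent who also adapts.

## A Proof of the Lower Bound

**Proof of Theorem 1.** Take a deterministic $K$-ary tree of depth $H$ with all rewards zero. For each of the $K^H$ state-action pairs at height one, form an alternative instance by giving that pair reward one. By Markov's inequality, the event $\{\widehat V\ge1/2\}$ has probability at most $1/4$ on the zero instance and at least $3/4$ on each alternative. With the same internal randomness, the two runs agree until the altered pair is called. Each pair is therefore called with probability at least $1/2$ on the zero instance. ∎

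## B Proofs for the Survival Setting

Every invocation of a subroutine uses fresh randomness. Hence $\mathrm{Rollout}(j,\cdot)$ follows a fixed randomized Markov policy $\pi_j$.

**Proof of Lemma 1.** Let $T_j(h)$ be the supremum, over start states of height $h\ge t$, of the expected number of steps that $\mathrm{Rollout}(j,\cdot)$ takes at height $t$. Let $i$ be the number of indices $j'<j$ with $h_{j'}\ge t$. We show by induction on $i$ that
$$T_j(h)\le\beta^{-i}\binom{h-t+i+1}{i}.$$
If $i=0$, no recursive call is made at height $t$ or above, so $T_j(h)\le1$.

Let $i\ge1$. Each repetition loop makes at most $1/\beta$ trials in expectation. By Wald's identity and the induction hypothesis,
$$T_j(h)\le1+\frac1\beta\sum_{h'=t}^hT_{j-1}(h')\le1+\beta^{-i}\sum_{x=0}^{h-t}\binom{x+i}{i-1}=1+\beta^{-i}\Big[\binom{h-t+i+1}{i}-1\Big].$$
This proves the claim.

Now put $h=h_j$ and $y=h_j-t$, so that $i\le y/\ell$. The binomial theorem gives $\binom{y+i}{i}\le(1+1/\ell)^y(\ell+1)^i$. Therefore
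$$T_j(h_j)\le2\beta^{-i}\binom{y+i}{i}\le2\big(e(\ell+1)/\beta\big)^{y/\ell}=2\mu^y.\qquad∎$$

**Proof of Lemma 2.** Put $G_j(\partial)=1$. The success probability given the first action is
$$F_j(s,a)=\sigma(s,a)P_aG_j(s)+(1-\sigma(s,a))\beta\ \ge\ \sigma(s,a)P_aG_j(s).$$
At heights up to $h_j$, rejection sampling gives
$$\pi_{j+1}(a\mid s)=\pi_j(a\mid s)F_j(s,a)/G_j(s).$$
At greater heights, both $\pi_j$ and $\pi_{j+1}$ are uniform. We define $\pi_{J+1}$ by the same rule.

Let $L_j(s,a)=\log\big(\pi_{j+1}(a\mid s)/\pi_j(a\mid s)\big)$, which vanishes above height $h_j$ and at height zero. At heights up to $h_j$, Jensen's inequality gives, for every $a$,
$$\log G_j(s)=\log F_j(s,a)-L_j(s,a)\ge\log\sigma(s,a)+P_a(\log G_j)(s)-L_j(s,a).$$
Iterating along the comparison trajectory,
$$\mathbb E\log G_j(S_{h_j})\ge\mathbb E\sum_{h=0}^{h_j}\log\sigma(S_h,A_h)-\mathbb E\sum_{h=1}^mL_j(S_h,A_h).$$
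At positive heights, $\sum_{j=1}^JL_j(s,a)=\log\big(K\pi_{J+1}(a\mid s)\big)\le\log K$. Averaging over $j$ completes the proof. ∎

## C Proof of the Upper Bounds

We use the following facts throughout.

- Suppose a procedure invokes a subroutine at most $x$ times in expectation, and the subroutine has expected cost at most $y$ on every input. These invocations then have expected total cost at most $xy$.
- Changing the mean rewards at each height $h$ by at most $\delta_h$ changes optimal values by at most $\sum_h\delta_h$. This includes terminal payoffs.
- A planner handles a terminal payoff by adding a fresh sample of it to each last-step reward.
- For rewards in $[-B,B]$ with $B\ge1$, a $\lambda$-planner has cost at most $\lambda^H(2HB/\epsilon)^p$, by scaling.

We also need to control where a planner makes its calls.

**Lemma 5 (Calls by height).** *Let $\lambda$ be attainable with exponent $p$, let $n$ divide $m$, and let $\delta\in(0,1]$ and $B\ge1$. For horizon $m$ and rewards in $[-B,B]$, some planner of accuracy $\delta$ makes at most*
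$$\lambda^{m-h+m/n}(4m^2B/\delta)^{pn}$$
*expected calls at each height $h$.*

**Proof.** Let $z=m/n$ and $\widehat V_0=0$. At a state of height $iz$, define $\widehat V_i$ as follows. Run the $\lambda$-planner for $z$ steps with accuracy $\delta/n$ and terminal sampler $\widehat V_{i-1}$, and clip the output to $[-mB,mB]$. By induction, $\mathbb E|\widehat V_i-V|\le i\delta/n$.

The rewards in each run are bounded by $2mB$, so each run makes at most $L=\lambda^z(4m^2B/\delta)^p$ expected calls. Thus $\widehat V_n$ makes at most $L^{n-i+1}$ expected calls at a height $h\in((i-1)z,iz]$. Finally, $(n-i+1)z\le m-h+z$. ∎

### C.1 Proof of Lemma 3

**Parameters.** Choose a rational $\theta\in(0,1)$ with $K^{1/(1-\theta)}<\lambda_0$. For an integer $\ell\ge1$, put
$$\Lambda=\frac{\ell\log K}{1-\theta},\qquad\beta=\frac{e^{-\Lambda-1}}3<\frac1{12}.$$
The rate in Lemma 1 is then $\mu=(3e^2(\ell+1))^{1/\ell}K^{1/(1-\theta)}$. Fix $\ell$ so large that $\mu<\lambda_0$, and set
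$$\kappa=\beta/2,\qquad\omega=(\mu/\lambda_0)^\theta\in(1/\lambda_0,1).$$
These choices depend only on $K$ and $\lambda_0$.

Let $m\ge2$ be a multiple of $n$ for which $\theta m$ and $J=(1-\theta)m/\ell$ are integers. Put $h_j=\theta m+j\ell$, so that $h_J=m$ and $m\log K/J=\Lambda$. Below, $m^{O(1)}$ has an exponent that may depend on $K,\lambda_0,\lambda,p,n,B$, but not on $m$.

Write $U=V^u$, $V=V^v$ and $W=U-V$, with $W(\partial)=0$. Then $0\le W\le1$. By (1) and the Bellman equation,
$$W(x)\le\Delta(x,a)+P_aW(x),\tag{3}$$
with equality when $a$ is optimal for $V$.

**Step 1: the survival coins.** Let $\delta=\beta^2/(m+1)$. We compute $\widehat\Delta\ge0$ with $\mathbb E|\widehat\Delta-\Delta(x,a)|\le\delta$.

At height $t\ge1$, run the $\lambda$-planner twice with terminal payoff $u$ and accuracy $\delta/2$. In the second run, every action at $x$ is replaced by $a$. Take the positive part of the first output minus the second. This uses $\lambda^tm^{O(1)}$ expected calls, none of them to $v$. At height zero, take the positive part of an average of $m^{O(1)}$ samples of $u-v$.

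The survival probability is $\sigma=\mathbb E\exp(-\widehat\Delta/\beta)$. The Lipschitz property of $e^{-y}$ on $y\ge0$ and Jensen's inequality give, respectively,
$$\sigma\le e^{-\Delta/\beta}+\delta/\beta,\qquad\beta\log\sigma\ge-\Delta-\delta.\tag{4}$$

**Step 2: an upper bound on $\widetilde V$.** We first show that
$$e^{-\Delta(x,a)/\beta}\big(1+\beta-P_aW(x)\big)\le1+\beta-W(x).\tag{5}$$
Let $z$ be the left side. If $z\le\beta$, then (5) follows from $W\le1$. Otherwise,
$$1+\beta-P_aW(x)=ze^{\Delta(x,a)/\beta}\ge z+z\Delta(x,a)/\beta\ge z+\Delta(x,a),$$
and (5) follows from (3).

Fix any randomized Markov policy, and let $\psi(x)$ be its probability of reaching $\partial$ without dying. By (4),
$$\psi(x)\le\max_ae^{-\Delta(x,a)/\beta}P_a\psi(x)+\delta/\beta.$$
Start from $\psi(\partial)=1$ and apply (5) inductively. At height $h$ we get
$$\psi(x)\le1+\beta-W(x)+(h+1)\delta/\beta\le1+2\beta-W(x).$$
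A rollout that dies succeeds with probability $\beta$. Hence $G_j\le3\beta+1-W$, and
$$\log G_j\le\log(3\beta)+\frac{1-W}{3\beta}.$$
Since $\log(3\beta)+\Lambda=-1$, this gives
$$Z_j-V=W+\beta(\log G_j+\Lambda)\le W+\frac{1-W}3-\beta\le1-\beta.$$
Every policy satisfies
$$\mathbb E^\pi_s\Big[\sum_{h>h_j}r(S_h,A_h)+V(S_{h_j})\Big]\le V(s).\tag{6}$$
Therefore $\widetilde V\le V(s)+1-\beta$.

**Step 3: a lower bound on $\widetilde V$.** Follow a policy that is optimal for $V$ at every state. Equality in (3) gives $\mathbb E\sum_{h\le h_j}\Delta(S_h,A_h)=\mathbb EW(S_{h_j})$. By Lemma 2 and (4),
$$\frac1J\sum_j\beta\,\mathbb E\big[\log G_j(S_{h_j})+\Lambda\big]\ge-\frac1J\sum_j\mathbb EW(S_{h_j})-\beta^2 .$$
Equivalently, $\frac1J\sum_j\mathbb E(Z_j-V)(S_{h_j})\ge-\beta^2$. This policy attains equality in (6). Together with Step 2, we obtain
$$V(s)-\beta^2\le\widetilde V\le V(s)+1-\beta.\tag{7}$$

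**Step 4: estimating $\widetilde V$.** At a state $x$ of height $h_j$, estimate $U(x)$ to accuracy $\beta^2/2$ and clip to $[-(m+1)B,(m+1)B]$. Estimate $G_j(x)$ by the success frequency of $\lceil\beta^{-4}\rceil$ rollouts, clipped to $[\beta,1]$. The function $\beta\log y$ is $1$-Lipschitz on $[\beta,1]$. The resulting estimate therefore satisfies
$$\mathbb E|\widehat Z_j-Z_j|\le\beta^2,\qquad|\widehat Z_j|\le(m+1)B+1.$$

Form an auxiliary MDP with the original transitions and no terminal payoff. Its reward at a state $x$ of height $h$ is
$$\frac{\#\{j:h_j<h\}}J\,R+\frac1J\sum_{j:\,h_j=h}\widehat Z_j(x).$$
These rewards are bounded by $4mB$, and the optimal value is within $\beta^2$ of $\widetilde V$. Estimate that value to accuracy $\beta^2$ using Lemma 5, and subtract $(1-\beta)/2$ to obtain $Y$. By (7) and $\beta\le1/12$,
$$\mathbb E|Y-V(s)|\le\frac{1-\beta}2+3\beta^2\le\frac{1-\kappa}2.$$

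**Step 5: cost.** By Lemma 1 and Step 1, one auxiliary call at a checkpoint height $h$ uses at most
$$m^{O(1)}\Big(\lambda^h+\sum_{t=0}^h\mu^{h-t}\lambda^t\Big)\le m^{O(1)}\lambda^h$$
expected calls in the block. Only rollout steps at height zero sample $v$, so at most $m^{O(1)}\mu^h$ of these calls, in expectation, go to $v$. An auxiliary call at any other height uses one simulator call.

By Lemma 5, the expected number of auxiliary calls at height $h$ is at most $m^{O(1)}\lambda^{m-h+m/n}$. The total cost is thus at most $m^{O(1)}\lambda^{m+m/n}$. Since every $h_j\ge\theta m$, the expected number of calls to $v$ is at most
$$m^{O(1)}\lambda^{m+m/n}\sum_j(\mu/\lambda)^{h_j}\le m^{O(1)}\lambda^{m+m/n}\omega^m.\qquad∎$$

### C.2 Proof of Lemma 4

Let $\rho=1-\kappa/2\ge3/4$. Choose $b$ with $\rho^b\le\kappa/16$, and put $B=2\rho^{-d}$.

Consider an MDP of horizon $H$. Extend it below height zero by deterministic steps with zero reward, which need no calls. For $k\ge-d$, put
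$$\varepsilon_k=H\rho^k,\qquad T(h,k)=A^{k+d}D^{\lceil h/m\rceil}.$$
We construct estimators with the following properties at every state $s$ of height $h$.

- **(a)** $\widehat U_k(s)$ has mean $U_k(s)$ with $|U_k(s)-V(s)|\le\varepsilon_k$. Its variance is at most $\varepsilon_k^2$, and its expected cost is at most $T(h,k)$.
- **(b)** $\widehat Q_k(s,a)$ has mean $r(s,a)+P_aU_k(s)$. Its variance is at most $\varepsilon_k^2$, and its expected cost is at most $78\,T(h,k)$.

For $h\le0$, both estimators are zero. For $h\ge1$ and $k\le0$, take $\widehat U_k=0$ and let $\widehat Q_k$ be one sampled reward. The remaining cases go by induction on $h$, and then on $k$. Write $T=T(h,k)$.

**Construction of $\widehat Q_k$.** Average $13$ independent copies of
$$\widehat Q_{k-1}(s,a)+\widehat U_k(S')-\widehat U_{k-1}(S'),$$
where $S'$ is a fresh successor. The mean is correct. One copy has variance at most
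$$2\varepsilon_{k-1}^2+\varepsilon_k^2+(\varepsilon_k+\varepsilon_{k-1})^2\le7\varepsilon_{k-1}^2\le13\varepsilon_k^2 .$$
The cost is at most $13(78T/A+3T)\le78T$, since $A\ge26$. This proves (b).

**The residual block.** Put
$$\Phi=U_{k-d},\quad E=\varepsilon_{k-d},\quad\varepsilon=\varepsilon_{k-1},\quad\tau=\kappa\varepsilon/16,\quad f=V-\Phi .$$
At heights up to $h$ we have $|f|\le E$. The shaped reward $g(x,a)=r(x,a)+P_a\Phi(x)-\Phi(x)$ satisfies $g\le2E$ and $f=\max_a\{g+P_af\}$. Let $\bar g=\max\{g,-2E\}$. Since $-2E+P_af\le-E\le f$, we also have
$$f=\max_a\{\bar g+P_af\}.\tag{8}$$

Let $n_1=\lceil2(mE/\tau)^2\rceil$. For each of the differences
$$\widehat Q_{k-d}-\widehat U_{k-d},\qquad\widehat U_{k-1}-\widehat U_{k-d},\qquad\widehat U_{k+b}-\widehat U_{k-d},$$
form a sampler by averaging $n_1$ copies and clipping to $[-2E,2E]$. The first sampler is used at heights $h,\dots,h-m+1$, and the other two at height $h-m$. All the estimators involved are available by induction.

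Each difference has variance at most $2E^2$, and clipping is $1$-Lipschitz. The means $\tilde g,\tilde u,\tilde v$ of the three samplers are therefore within $\tau/m$ of $\bar g$, $U_{k-1}-\Phi$ and $U_{k+b}-\Phi$, respectively. Since $\varepsilon_{k+b}\le\tau$, it follows that
$$u:=\tilde u+\varepsilon+\tau\in[f,\ f+2\varepsilon+2\tau],\qquad v:=\tilde v-2\tau\in[f-4\tau,\ f].$$
Thus $0\le u-v\le w$, where $w=2\varepsilon+6\tau$.

Keep the original transitions, take rewards from the first sampler, and use the shifted samplers for $u$ and $v$. After division by $w$, all samples are bounded by $E/\varepsilon+1\le B$. This defines an $(m,B)$-block.

**Construction of $\widehat U_k$.** Let $Y$ be the output of the refiner on this block from $s$, clipped to $[-(m+1)B,(m+1)B]$. By (8), the optimal value with rewards $\tilde g$ and terminal payoff $v$ is within $\tau+4\tau$ of $f(s)$. Hence
$$|\Phi(s)+w\,\mathbb EY-V(s)|\le(1-\kappa)(\varepsilon+3\tau)+5\tau\le(1-\kappa)\varepsilon+8\tau=\varepsilon_k .$$
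Define $\widehat U_k(s)$ as the average of $n_2$ independent copies of $\widehat U_{k-d}(s)+wY$, where
$$n_2=\Big\lceil\frac{E^2+w^2(m+1)^2B^2}{\varepsilon_k^2}\Big\rceil .$$
This gives the mean and variance required in (a). Both $n_1/m^2$ and $n_2/m^2$ are bounded in terms of $\kappa$ and $d$. We may therefore choose $C=C(\kappa,d)$ with $81n_1n_2\le Cm^4$.

**Cost.** One simulator call in the block costs at most $1+79n_1T/A^d\le80n_1T/A^d$. One sample of $u$ costs at most $n_1\big(T/(AD)+T/A^d\big)$. One sample of $v$ costs at most $n_1\big(TA^b/D+T/A^d\big)$. Adding the cost $T/A^d$ of $\widehat U_{k-d}(s)$ in each copy, the total is at most
$$81n_1n_2\,T\Big(\frac N{A^d}+\frac N{AD}+\frac{N'A^b}D\Big)\le T$$
by (2). This proves (a).

Finally, take $k=\lceil\log(2H/\epsilon)/\log(1/\rho)\rceil$. Then $\mathbb E|\widehat U_k(s)-V(s)|\le2\varepsilon_k\le\epsilon$, and the cost is at most $A^{k+d}D\cdot D^{H/m}$. Since $2H/\epsilon\ge2$, this is at most $(2H/\epsilon)^pD^{H/m}$ for some $p$ independent of $H$ and $\epsilon$. ∎

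### C.3 Proof of Theorem 2

**Some base is attainable.** Fix $K$, and apply Lemma 4 with $\kappa=1/2$ and $d=m=1$. For each action, average a sufficiently large constant number of samples of the reward plus the payoff $v$ at the successor. Returning the largest average gives a $1/2$-refiner of finite cost. Condition (2) holds if we first choose $A$ large and then choose $D$ large.

**Every $\lambda_0>K$ is attainable.** Take $\kappa$ and $\omega$ from Lemma 3 and $b$ from Lemma 4. Set $\zeta=\omega^{1/(b+1)}<1$, which depends only on $K$ and $\lambda_0$. We show that if $\lambda\ge\lambda_0$ is attainable, then so is $\lambda\sqrt\zeta$.

Choose $n$ with $\lambda^{1/n}\le\zeta^{-1/4}$, and then $d$ with $\lambda^{1+1/n}\zeta^d<1$. These choices fix $B$ and $C$ in Lemma 4, and then $c$ in Lemma 3. For the horizons $m$ supplied by Lemma 3, put
$$A=\zeta^{-m},\qquad D=(\lambda\sqrt\zeta)^m .$$
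We have $D\ge1$ because $\sqrt\zeta\ge\omega>1/\lambda_0$. Moreover,
$$\frac N{A^d}=m^c\big(\lambda^{1+1/n}\zeta^d\big)^m,\qquad\frac N{AD}=\frac{N'A^b}D=m^c\big(\lambda^{1/n}\sqrt\zeta\big)^m\le m^c\zeta^{m/4}.$$
For large $m$, both $A\ge26$ and (2) hold, so $\lambda\sqrt\zeta$ is attainable. Finitely many repetitions give an attainable base below $\lambda_0$. Hence $\lambda_0$ is attainable.

**Uniformity in $K$.** For two actions, let $p_2$ be an exponent for the base $2^{1+\eta/2}$. Encode each of $K$ actions by $L=\lceil\log_2K\rceil$ binary choices, mapping unused strings to action one. The intermediate steps are deterministic and have zero reward. The new MDP has the same optimal value and horizon $HL$. It can be evaluated with at most
$$(2K)^{(1+\eta/2)H}L^{p_2}(2H/\epsilon)^{p_2}$$
expected calls. This is at most $K^{(1+\eta)H}(2H/\epsilon)^{p_2}$ whenever $2^{1+\eta/2}L^{p_2}\le K^{\eta/2}$, which holds for all but finitely many $K$.

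For each remaining $K$, use the attainable base $K^{1+\eta}$. Let $p(\eta)$ be the largest of these finitely many exponents and $p_2$. The last assertion of the theorem follows from Theorem 1, since $\eta$ is arbitrary. ∎

### C.4 Proofs of the corollaries

**Proof of Corollary 1.** At the current state, average $n$ samples of $R+\widehat V(S')$ for each action, and choose the action with the largest average. Here $\widehat V$ is the planner of Theorem 2 with accuracy $\epsilon/(4H)$, clipped to $[-(H-1),H-1]$. It is zero at height zero.

The samples lie in $[-H,H]$. By Hoeffding's lemma, the expected largest deviation of the $K$ averages from their means is at most $H\sqrt{2\log(2K)/n}$. For $n=\lceil32H^4\log(2K)/\epsilon^2\rceil$, this is at most $\epsilon/(4H)$. The chosen action $a$ therefore satisfies
$$\mathbb E\big[V(s)-r(s,a)-P_aV(s)\big]\le\epsilon/H.$$
Summing along the trajectory bounds the loss of the policy by $\epsilon$.

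One decision costs at most $Kn\big(1+K^{(1+\eta)(H-1)}(8H^2/\epsilon)^p\big)$. This has the stated form because $\log K\le K^\eta/\eta$. ∎

**Proof of Corollary 2.** For the upper bound, truncate the problem at
$$H=\Big\lceil\frac{\log\big(2/(\epsilon(1-\gamma))\big)}{\log(1/\gamma)}\Big\rceil ,$$
which changes the value by at most $\epsilon/2$. Include the time $t$ in the state, use rewards $\gamma^tR$, and apply Theorem 2 with accuracy $\epsilon/2$. Taking logarithms and letting $\epsilon\to0$ gives the bound.

For the lower bound, use the trees of Appendix A, followed by an absorbing state with zero reward. Let $H$ be the largest integer with $\gamma^{H-1}\ge8\epsilon$. The alternatives have value $\gamma^{H-1}$, so the same argument with threshold $\gamma^{H-1}/2$ gives $N_\gamma(K,\epsilon)\ge K^H/2$. ∎
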